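# CONTROL AND IDENTIFICATION OF SATURATING QUASILINEAR MAXWELL EQUATIONS BY ONE COMPLETE COIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasilinear Maxwell equation of parabolic type is studied for a connected Lipschitz body that is conducting and ferromagnetic throughout and has a finite saturation magnetization. The conductivity and the magnetic law may be anisotropic and merely measurable in space. The control is the scalar current in a coil, without bounds, and the observation is the flux through that coil. The coil is called complete if the eigenmodes it excites span a space that is dense for convergence in measure in the body. Completeness is shown to be necessary and sufficient for steering the induction in the body arbitrarily close, in measure, to every space-time field. The main result is that two devices with complete coils and the same current-to-flux map are similar: the bodies, the conductivities, the magnetic laws, and the coil fields in the bodies agree up to one similarity transformation. A generic coil is complete if the body fills the domain and has constant conductivity. For a generic matrix-valued conductivity, so is a generic coil in any prescribed open set, which may lie outside the body.

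*Key words and phrases.* Evolution Maxwell equations, quasilinear equation, magnetic saturation, controllability, inverse problem, isometries of $L^1$.

## 1. Introduction

We study a ferromagnetic body $D$ that lies in a domain $\Omega\subset\mathbb R^3$ and is driven by coils. The vector potential $y$ of the magnetic induction $B=\operatorname{curl}y$ obeys

$$
\begin{cases}
\sigma\,\partial_t y+\operatorname{curl}\mathcal F(x,\operatorname{curl}y)=\sum_l u_l(t)\,e_l(x) &\text{in } Q=\Omega\times(0,T),\\
y\times n=0 &\text{on }\partial\Omega\times(0,T),\\
\sigma y(0)=0&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

The conductivity $\sigma$ is positive in $D$ and zero elsewhere. In units where the reluctivity of vacuum is $1$, we have $\mathcal F(x,B)=B-M(x,B)$, with $M$ the magnetization. The divergence-free field $e_l$ describes the winding of a coil and $u_l$ is its current. Up to the ohmic drop, the voltage of the coil is the time derivative of the flux $\int_\Omega e_l\cdot y\,dx$. Our main interest is in the case of one coil.

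Nicaise and Tröltzsch [19] treated the optimal control of (1.1) for $D=\Omega$, constant $\sigma$, and $\mathcal F(x,B)=\nu(x,|B|)B$. Coil currents are their third example of admissible controls. They proved well-posedness, existence of optimal controls, and first-order conditions. We refer to [5, 7, 18, 24] for related models. This theory leaves two basic questions open. Which magnetization processes can a coil produce at all? And how much of the model can be learned at the terminals of the coil?

A $B$-$H$ curve that does not depend on $x$ is identified from coil measurements in [10], and nonlinear inclusions are reconstructed in [13, 17]. Cârstea et al. [6] determine isotropic quasilinear conductivities that are regular in $x$ and holomorphic in the solution and its gradient from the Dirichlet-to-Neumann map. For linear measurable conductivities in three dimensions, nonuniqueness is reported in [20]. Tzou [23] determines an unknown manifold by observing a semilinear wave at one point. In [6] and [23], the inputs range over infinitely many spatial patterns. On the control side, it is observed in [3] that one boundary control of a one-dimensional parabolic equation can track at most one point value.

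We answer both questions for materials that saturate at a finite magnetization (Assumption 2.1) and coils that are *complete* (Definition 3.1). By Theorem 3.3, a complete coil can make $B$ follow any measurable field in $D\times(0,T)$, up to a small error outside a set of small measure. Our main result is Theorem 4.1. **Among devices with complete coils, the map from current to flux on an arbitrarily short time interval determines the shape of $D$, the conductivity, the magnetic law, and the field of the coil in $D$, up to a similarity.** Neither $\Omega$ nor the coil has to be known. For $D=\Omega$, the coil is determined as well, and the converse holds. We know of no earlier result in dimension above one in which one scalar input and one scalar output determine a domain and its variable coefficients. The theorem fails for $M=0$, and it fails if only one of the two coils is complete (Remark 4.9). Section 5 gives conditions under which generic coils are complete.

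Both theorems use currents of arbitrary size. We prove no bound on their cost and no stability estimate.

The method is as follows. Very strong currents reveal two norms of the excited modes: the $L^2$ norm, and the $L^1$ norm weighted by the saturation magnetization. Hence two devices with equal data are linked by an $L^1$ isometry, and this isometry comes from a measurable map between the bodies. Fields of finite strength then show that it intertwines the Maxwell operators, which forces the map to be a similarity.

Several ideas are borrowed. Saturating all but a chosen part of a sample is the principle of magnetic particle imaging [9]. Extension and representation theorems for $L^p$ isometries go back to Rudin [22] and Lamperti [14]. Arendt [4] showed that an order isomorphism intertwining two heat semigroups makes the domains congruent. We also use the duality arguments of Lax [15] and Fattorini [8], and the proof of Reshetnyak's rigidity theorem [21].

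## 2. Well-posedness of the saturating Maxwell evolution system

**Assumption 2.1.** A *device* consists of the following data.

(a) A bounded, simply connected Lipschitz domain $\Omega$ with connected boundary, and a connected Lipschitz domain $D\subset\Omega$. The case $D=\Omega$ is allowed.

(b) A bounded, measurable, symmetric matrix field $\sigma$ that is uniformly positive definite in $D$ and zero outside $D$.

(c) A law $\mathcal F(x,\xi)=\xi-M(x,\xi)$, measurable in $x$, with $M=0$ outside $D$. There are constants $0<\underline\nu\le1\le L$ and $0<\underline m\le\overline m$, and a function $m\ge\underline m$ on $D$, such that for a.a. $x\in D$ and all $\xi,\eta\in\mathbb R^3$

$$
(\mathcal F(x,\xi)-\mathcal F(x,\eta))\cdot(\xi-\eta)\ge\underline\nu|\xi-\eta|^2,\qquad |\mathcal F(x,\xi)-\mathcal F(x,\eta)|\le L|\xi-\eta|,\tag{2.1}
$$

$$
|M(x,\xi)|\le\overline m,\qquad M(x,0)=0,\qquad M(x,\xi)\cdot\xi>0\ \text{ if }\xi\ne0,\tag{2.2}
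$$

$$
M(x,\xi)-m(x)\,\xi/|\xi|\to0\quad\text{as }|\xi|\to\infty.\tag{2.3}
$$

(d) A finite or countable family of coils $e_l\in\mathcal H=\{e\in L^2(\Omega)^3:\operatorname{div}e=0\}$.

For the isotropic laws of [19], condition (2.1) is Lemma 2.3 there. Conditions (2.2) and (2.3) say that $(1-\nu(x,s))s$ is positive, bounded, and tends to $m(x)$. This is stronger than the hypothesis $\nu(x,s)\to1$ of [19].

We put $Q_D=D\times(0,T)$. Fields on $D$ are extended by zero, and we omit the exponent $3$ in spaces of vector fields. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ in space, and with the index $Q$ to $L^2$ in space and time. The first also denotes the $L^1$-$L^\infty$ pairing. We write $L^0$ for the measurable fields with the complete, metrizable topology of convergence in measure. A *control* is a family $u=(u_l)$ in $L^2(0,T)$ with finitely many nonzero members.

Let $X$ be the orthogonal complement of $\nabla H^1(\Omega)$ in $L^2(\Omega)$, and let $P$ be the orthogonal projection onto $X$. Put $V=H_0(\operatorname{curl},\Omega)\cap\mathcal H$. By [2], we have $H_0(\operatorname{curl},\Omega)=V\oplus\nabla H^1_0(\Omega)$, the map $\operatorname{curl}:V\to X$ is an isomorphism, and its inverse $\mathcal A:X\to\mathcal H$ is compact. The *field of the coil* $e_l$ is $g_l=\mathcal A^*e_l\in X$. It satisfies $(g_l,\operatorname{curl}v)=(e_l,v)$ for all $v\in H_0(\operatorname{curl},\Omega)$, so that $\operatorname{curl}g_l=e_l$.

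Let $\mathcal G$ be the closure in $L^2(D)$ of the restrictions of $\nabla H_0^1(\Omega)$. Define

$$
q(v)=\min_{w\in\mathcal G}\int_D\sigma(v+w)\cdot(v+w)\,dx,\qquad (KB,B)=q(\mathcal AB)\quad(B\in X).
$$

Then $K$ is a compact, self-adjoint, nonnegative operator in $X$. Moreover, $(K\operatorname{curl}v,\operatorname{curl}v)=q(v)$ for $v\in H_0(\operatorname{curl},\Omega)$.

Testing (1.1) with gradients gives $\sigma y(t)\perp\mathcal G$, and hence $(\sigma y,v)=(K\operatorname{curl}y,\operatorname{curl}v)$. We therefore take the following as the weak form of (1.1): find $B\in L^2(0,T;X)$ with $KB\in H^1(0,T;X)$ and

$$
(KB)'+P\mathcal F(\cdot,B)=\sum_lu_lg_l,\qquad KB(0)=0.\tag{2.4}
$$

For $D=\Omega$ and constant $\sigma$, this is the weak formulation of [19]. The *terminal map* of the device is

$$
\Lambda:u\mapsto\big((g_l,B(\cdot))\big)_l .
$$

For $\kappa\ge0$, let $\Pi_\kappa$ be the orthogonal projection of $L^2(\Omega)$ onto $\ker(K-\kappa)$. If $KB=0$, then $\mathcal AB|_D\in\mathcal G$, and so $B=0$ in $D$. Thus

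$$
\Pi_0h=0\ \text{ in }D\ \text{ for all }h\in L^2(\Omega),\qquad \Pi_0h=0\ \text{ for }h\in L^2(D).\tag{2.5}
$$

For $\mu>0$ and $h\in L^2(Q)$, the solution of $(Kb)'+\mu b=Ph$, $Kb(0)=0$, is

$$
\mathcal R_\mu h(t)=\mu^{-1}\Pi_0h(t)+\sum_{\kappa>0}\int_0^t\kappa^{-1}e^{-\mu(t-s)/\kappa}\,\Pi_\kappa h(s)\,ds .
$$

We write $\mathcal R=\mathcal R_1$ and $E(t)=\sum_{\kappa>0}e^{-t/\kappa}\Pi_\kappa$. If $h$ does not depend on $t$, then $\mathcal Rh=(P-E(t))h$. Testing each mode with itself gives

$$
\mu\|\mathcal R_\mu h\|_Q^2\le(h,\mathcal R_\mu h)_Q,\qquad\text{hence}\quad\|\mathcal R_\mu\|\le1/\mu.\tag{2.6}
$$

The next lemma defines the magnetization caused by an incident field that is only measurable.

**Lemma 2.2.** *For every $b\in L^0(Q_D)$, there is a unique $N=N[b]\in L^\infty(Q_D)$ with $N=M(\cdot,b+\mathcal RN)$ in $Q_D$. It has the following properties.*

(a) *$|N[b]|\le\overline m$, and $b\mapsto N[b]$ is continuous from $L^0(Q_D)$ to $L^2(Q_D)$.*

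(b) *Let $b_n=nc$ on a set $A\subset Q_D$ on which $c\neq0$ a.e. Then $N[b_n]\to m\,c/|c|$ in measure on $A$, whatever $b_n$ is elsewhere.*

(c) *If $b=\beta-\mathcal RM(\cdot,\beta)$ with $\beta\in L^0(Q_D)$, then $N[b]=M(\cdot,\beta)$.*

*Proof.* The equation $d=\mathcal RM(\cdot,b+d)$ is equivalent to

$$
d=\mathcal R_\mu\big[(\mu-1)d+M(\cdot,b+d)\big].
$$

By (2.1), the bracket has the Lipschitz constant $(\mu^2-2\mu\underline\nu+L^2)^{1/2}$ with respect to $d$. This is less than $\mu$ for large $\mu$. By (2.6), there is a unique fixed point $d\in L^2(Q)$. We put $N=M(\cdot,b+d)$.

Let $d'$ and $N'$ belong to $b'$, and set $\delta=M(\cdot,b'+d)-M(\cdot,b+d)$. By (2.6) and (2.1),

$$
\|d'-d\|_Q^2\le(N'-N,d'-d)_Q\le(1-\underline\nu)\|d'-d\|_Q^2+\|\delta\|_Q\|d'-d\|_Q .
$$

It follows that $\|N'-N\|_Q\le(1+(1+L)/\underline\nu)\|\delta\|_Q$. Since $|\delta|\le\min\{2\overline m,(1+L)|b'-b|\}$, this proves (a).

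In (b), the fields $d_n=\mathcal RN[b_n]$ are bounded in $L^2(Q)$, so $d_n/n\to0$ in measure. On $A$ we have $N[b_n]=M(\cdot,n(c+d_n/n))$. Now apply (2.3) along a.e. convergent subsequences. Statement (c) follows from uniqueness. ∎

Consequently, (2.4) has the unique solution

$$
B=b+\mathcal RN[b],\qquad b=\mathcal R\sum_lu_lg_l .\tag{2.7}
$$

Two elementary facts will be used repeatedly.

**Lemma 2.3.** (a) *Let $\kappa$ run through a bounded subset of $(0,\infty)$ that accumulates at most at $0$. Let $\sum|a_\kappa|<\infty$ and $j\in\{0,1\}$. If $\sum a_\kappa\kappa^{-j}e^{-t/\kappa}$ is constant on an interval of $(0,\infty)$, then all $a_\kappa$ vanish.*

(b) *Let $A\in L^1(D)$ be a symmetric matrix field with $\int Aj\cdot j\ge0$ for all divergence-free $j\in C_0^\infty(D)$. Then $A\ge0$ a.e.*

*Proof.* (a) The sum is analytic for $t>0$ and tends to zero at infinity, so it vanishes identically. If some $a_\kappa$ were nonzero, the term with the largest such $\kappa$ would dominate for large $t$.

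(b) Write $\zeta\in\mathbb R^3$ as $\theta\times\zeta'$ with $\theta\ne0$. For $\chi\in C_0^\infty(D)$, take

$$
j_k=k^{-1}\operatorname{curl}(\chi\sin(k\theta\cdot x)\zeta')=\chi\cos(k\theta\cdot x)\zeta+O(1/k).
$$

The Riemann-Lebesgue lemma gives $\int\chi^2A\zeta\cdot\zeta\ge0$. ∎

## 3. Control of the magnetization

**Definition 3.1.** Let $Z$ be the closed linear span in $X$ of the modes $\Pi_\kappa g_l$ with $\kappa>0$. The coils are *complete* if the restrictions to $D$ of the fields in $Z$ are dense in $L^0(D)$.

This condition does not involve the magnetic law. We write

$$
b[u]=(I-\Pi_0)\mathcal R\sum_lu_lg_l\in L^2(0,T;Z).
$$

By (2.5), $b[u]$ coincides in $Q_D$ with the incident field $b$ of (2.7).

**Lemma 3.2.** *The fields $b[u]$ are dense in $L^0(0,T;Z)$. If the coils are complete, they are also dense in $L^0(Q_D)$.*

*Proof.* Fix $0<\varepsilon<t_0<T$ and consider smooth controls supported in $(t_0-\varepsilon,t_0)$. Let $z\in Z$ be orthogonal to all the values $b[u](t_0)$. Then

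$$
\sum_{\kappa>0}\kappa^{-1}e^{-\tau/\kappa}(\Pi_\kappa g_l,z)=0\qquad\text{for }0<\tau<\varepsilon\text{ and all }l .
$$

Lemma 2.3(a) gives $z=0$, so these values are dense in $Z$.

For such controls, $b[u](t)$ vanishes for $t<t_0-\varepsilon$ and equals $E(t-t_0)b[u](t_0)$ for $t>t_0$. Let $\varepsilon\to0$. We see that the closure of $\{b[u]\}$ in $L^0(0,T;Z)$ contains $1_{(t_0,T)}(t)E(t-t_0)z$ for every $z\in Z$. This closure is a linear space, so it contains all fields $1_{(t_0,t_1)}(t)e^{-t/\kappa}\Pi_\kappa g_l$. These span a dense subspace of $L^2(0,T;Z)$, which is dense in $L^0(0,T;Z)$.

The second claim follows because step functions in $t$ with values in $L^0(D)$ are dense in $L^0(Q_D)$. ∎

**Theorem 3.3** (Steering). *Let Assumption 2.1 hold and let $T>0$. The coils are complete if and only if, for every measurable $\beta:Q_D\to\mathbb R^3$, there are controls whose inductions $B_n$ tend to $\beta$ in measure in $Q_D$. For such controls, $M(\cdot,B_n)\to M(\cdot,\beta)$ in $L^p(Q_D)$ for all $p<\infty$.*

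*Proof.* Let the coils be complete. By Lemma 3.2, there are controls $u^n$ with $b[u^n]\to\beta-\mathcal RM(\cdot,\beta)$ in measure. Lemma 2.2(a) and (c) give $N[b[u^n]]\to M(\cdot,\beta)$ in $L^2$. By (2.7), $B_n\to\beta$ in measure. The $L^p$ convergence follows because $M$ is bounded and Lipschitz.

Conversely, let $\beta\in L^0(D)$, and choose controls $u^n$ with $B_n-n\beta\to0$ in measure. The fields $B_n-b[u^n]$ are bounded in $L^2(Q_D)$. Hence $b[u^n]/n\to\beta$ a.e. in $Q_D$ along a subsequence. Fixing a suitable $t$ gives elements of $Z$ that tend to $\beta$ a.e. in $D$. ∎

In particular, for complete coils, the tracking functional $\|M(\cdot,B)-M(\cdot,\beta)\|_Q$ has infimum zero over unconstrained currents, for every $\beta$.

## 4. Identification from the terminals

We now compare two devices, marked by the indices $1$ and $2$. Their coils are labelled by the same index set.

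**Theorem 4.1** (Identification). *Let two devices satisfy Assumption 2.1, and let both have complete coils. Suppose that $\Lambda_1=\Lambda_2$ for some $T>0$. Then there are $\lambda>0$, an orthogonal matrix $\Theta$, and $a\in\mathbb R^3$ such that*

$$
\psi(x)=\lambda\Theta x+a\quad\text{maps $D_2$ onto $D_1$.}
$$

*Moreover, with $S=\pm\lambda^{3/2}\Theta^\top$ for one choice of the sign,*

$$
\sigma_2(x)=\lambda^2\Theta^\top\sigma_1(\psi(x))\Theta,\qquad
\mathcal F_2(x,S\xi)=S\mathcal F_1(\psi(x),\xi),\qquad
g^2_l(x)=Sg^1_l(\psi(x))\tag{4.1}
$$

*for a.a. $x\in D_2$, all $\xi\in\mathbb R^3$, and all $l$.*

*If $D_i=\Omega_i$ for $i=1,2$, then the coils $e^i_l=\operatorname{curl}g^i_l$ correspond as well. In this case, conversely, the existence of such $\psi$ and $S$ implies $\Lambda_1=\Lambda_2$.*

The bodies are congruent if, for instance, they have the same volume or the same constant scalar conductivity. The hypotheses of the theorem are assumed in Lemmas 4.2–4.8. Notice that they are symmetric in the two devices.

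### 4.1. The saturated regime

**Lemma 4.2.** *There is a unitary map $U:Z_1\to Z_2$ with $U\Pi^1_\kappa g^1_l=\Pi^2_\kappa g_l^2$ for all $\kappa>0$ and all $l$. For every $b\in L^0(0,T;Z_1)$,*

$$
(g_l^1,\mathcal R_1N_1[b](t))=(g_l^2,\mathcal R_2N_2[Ub](t))\quad\text{for a.a. }t\text{ and all }l.\tag{4.2}
$$

*Proof.* By (2.7), each output is the sum of a term that is linear in $u$ and a term that is bounded in $L^2(0,T)$ independently of $u$. Replacing $u$ by $nu$ with $n\to\infty$ shows that the linear terms of the two devices agree. Hence the bounded terms agree too.

For the constant current $1$ in the coil $k$, the linear term is $(g_l,g_k)-(g_l,E(t)g_k)$. Lemma 2.3(a) gives

$$
(\Pi_\kappa^1g_k^1,\Pi^1_\kappa g_l^1)=(\Pi_\kappa^2g_k^2,\Pi^2_\kappa g_l^2)\qquad(\kappa>0).
$$

Thus $U$ is well defined and unitary, and $b_2[u]=Ub_1[u]$. The equality of the bounded terms is (4.2) for $b=b_1[u]$. Lemmas 3.2 and 2.2(a) extend it to all $b$. ∎

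**Lemma 4.3.** *There is $z^*\in Z_1$ with $z^*\ne0$ a.e. in $D_1$ and $Uz^*\ne0$ a.e. in $D_2$. Moreover,*

$$
\int_{D_1}m_1|z|\,dx=\int_{D_2}m_2|Uz|\,dx\qquad\forall z\in Z_1.\tag{4.3}
$$

*Proof.* Let $(z_j)$ be an orthonormal basis of $Z_1$. For a.a. $x\in D_1$, the power series $\sum_j\varepsilon^jz_j(x)$ converges for $|\varepsilon|<1$. By completeness, it is not identically zero, so it has at most countably many zeros. The same holds for $\sum_j\varepsilon^jUz_j(x)$ in $D_2$. By Fubini's theorem, $z^*=\sum_j\varepsilon^jz_j$ has the required property for a.a. $\varepsilon\in(0,1)$.

Suppose first that $z$ and $Uz$ vanish only on null sets of $D_1$ and $D_2$. Insert $b=nz$ in (4.2). By Lemma 2.2(b), the two magnetizations tend in $L^2$ to the stationary fields

$$
h_1=m_1z/|z|,\qquad h_2=m_2Uz/|Uz| .
$$

So $(g^i_l,(P_i-E_i(t))h_i)$ does not depend on $i$. Lemma 2.3(a) yields $(h_1,\Pi^1_\kappa g_l^1)=(h_2,\Pi_\kappa^2g_l^2)$ for $\kappa>0$. Hence $(h_1,z)=(h_2,Uz)$, which is (4.3).

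For general $z$, the zero sets of $z+\tau z^*$ for different $\tau$ are essentially disjoint, and likewise those of $U(z+\tau z^*)$. The first case therefore applies for all but countably many $\tau$. Let $\tau\to0$. ∎

### 4.2. A measurable map between the bodies

**Lemma 4.4.** *The map $U$ induces a linear homeomorphism $L^0(D_1)\to L^0(D_2)$, again called $U$. It has the form*

$$
Ub=S\,(b\circ\psi),\qquad S(x)=r(x)O(x).\tag{4.4}
$$

*Here $r\in L^1(D_2)$ is positive and $O(x)$ is orthogonal. The map $\psi:D_2\to D_1$ is measurable, and $f\mapsto f\circ\psi$ is a bijection from $L^\infty(D_1)$ onto $L^\infty(D_2)$. Moreover, $U$ is an isomorphism from $L^1(D_1)$ onto $L^1(D_2)$, and (4.3) holds for all $z\in L^1(D_1)$.*

*Proof.* Put $\phi(\xi,\eta)=2|\xi|+2|\eta|-|\xi+\eta|-|\xi-\eta|$. For $|\eta|\le|\xi|$ we have

$$
2|\xi|\le|\xi+\eta|+|\xi-\eta|\le2(|\xi|^2+|\eta|^2)^{1/2}\le2|\xi|+|\eta| .
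$$

Hence

$$
\min\{|\xi|,|\eta|\}\le\phi(\xi,\eta)\le2\min\{|\xi|,|\eta|\},\qquad\phi(\xi,\xi)=2|\xi|.\tag{4.5}
$$

Let $I_i(b,c)=\int_{D_i}m_i\,\phi(b,c)\,dx$. By (4.3), $I_1(z,z')=I_2(Uz,Uz')$ for $z,z'\in Z_1$.

Take $z'=z^*$. By (4.5), a sequence $z_n\in Z_1$ tends to zero in measure in $D_1$ if and only if $I_1(z_n,z^*)\to0$. This in turn holds if and only if $Uz_n\to0$ in measure in $D_2$. Thus $U$ induces a linear homeomorphism between $Z_1|_{D_1}$ and $Z_2|_{D_2}$. Both spaces are dense, so $U$ extends to a linear homeomorphism between the $L^0$ spaces.

Dominated convergence gives $I_1(b,z')=I_2(Ub,Uz')$ for $b\in L^0(D_1)$ and $z'\in Z_1$. Now let $b\in L^1(D_1)$, and let $z'$ tend in measure to some $c\in L^0(D_1)$. Dominated convergence in $D_1$ and Fatou's lemma in $D_2$ give

$$
I_2(Ub,Uc)\le I_1(b,c).
$$

The same argument applies to $U^{-1}$. The choice $c=b$ shows that $U$ is an isometric isomorphism between the weighted $L^1$ spaces. By (4.5), $U$ and $U^{-1}$ preserve disjointness of supports in these spaces.

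For a measurable set $A\subset D_1$, the operator $U1_AU^{-1}$ is a projection in $L^1(D_2)$. Each element of its range is disjoint from each element of its kernel. It is therefore multiplication by $1_{A'}$, where $A'$ is the essential union of the supports of the elements of the range.

By linearity and uniform approximation, $UfU^{-1}$ is multiplication by a scalar function $f'$ for each scalar $f\in L^\infty(D_1)$. Since the same is true for $U^{-1}$, the map $f\mapsto f'$ is an algebra isomorphism. It preserves the supremum norm and bounded convergence in measure.

Let $\psi=(x_1',x_2',x_3')$ be the image of the coordinate functions. Then $f'=f\circ\psi$ for polynomials. By the monotone class theorem, this holds for all bounded Borel functions. In particular, $\psi(x)\in D_1$ a.e., and preimages of null sets are null.

Let $S$ be the matrix with the columns $U\nabla x_k$, $k=1,2,3$. Then $Ub=S(b\circ\psi)$ for bounded $b$, and by continuity for all $b$. Finally,

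$$
\int_{A'}m_2|S\xi|\,dx=|\xi|\int_Am_1\,dx
$$

for all $A$ and $\xi$, and $A'$ runs through all measurable subsets of $D_2$. Hence $|S(x)\xi|=r(x)|\xi|$ with a positive $r\in L^1(D_2)$. ∎

Define the bijection $U^\sharp:L^\infty(D_1)\to L^\infty(D_2)$ by

$$
U^\sharp h=\frac{m_2}{m_1\circ\psi}\,O\,(h\circ\psi).
$$

By Lemma 4.4, $\int m_2r\,f\circ\psi=\int m_1f$ for integrable scalar $f$. This gives

$$
(U^\sharp h,Ub)=(h,b)\qquad\forall h\in L^\infty(D_1),\ b\in L^1(D_1).\tag{4.6}
$$

On fields that depend on time, $U$ and $U^\sharp$ act at each time. These maps and their inverses are continuous for convergence in measure in space-time.

### 4.3. Transport of the magnetization and of the eigenmodes

**Lemma 4.5.** *For every $b\in L^0(Q_{D_1})$, we have $N_2[Ub]=U^\sharp N_1[b]$.*

*Proof.* Put $\Delta[b]=N_1[b]-(U^\sharp)^{-1}N_2[Ub]$. This field is bounded independently of $b$, and $\Delta$ is continuous from $L^0(Q_{D_1})$ to $L^2(Q_{D_1})$.

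Let $\mathcal W$ be the linear space of all fields $w(t)=b_1[v](T-t)$, where $v$ is a control. Multiply (4.2) by $v_l(T-t)$, sum over $l$, and integrate in time. By (2.5) and Fubini's theorem, the result is $(N_1[b],w)_Q=(N_2[Ub],Uw)_Q$. By (4.6), this means

$$
(\Delta[b],w)_Q=0\qquad\forall w\in\mathcal W.\tag{4.7}
$$

By Lemma 3.2 and continuity, (4.7) holds for all $b\in L^0(Q_{D_1})$.

The space $\mathcal W$ is also dense in $L^0(Q_{D_1})$. Choose a countable dense subset of $L^1(Q_{D_1})$, and approximate each of its members a.e. by elements of $\mathcal W$. Given $\varepsilon>0$, Egorov's theorem provides a set $A$ with $|Q_{D_1}\setminus A|<\varepsilon$ on which all these approximations are uniform. Then $\mathcal W|_A$ is dense in $L^1(A)$.

Fix $b$ and a unit vector $\theta$. Put $b_n=b$ in $A$ and $b_n=n\theta$ outside $A$. By Lemma 2.2(b), $N_1[b_n]\to m_1\theta$ in measure outside $A$. On the corresponding part of $Q_{D_2}$, we have $Ub_n=nrO\theta$, and so

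$$
N_2[Ub_n]\to m_2O\theta=U^\sharp(m_1\theta).
$$

Thus $\Delta[b_n]\to0$ in measure outside $A$. Every weak-* limit point of $\Delta[b_n]$ is therefore supported in $A$. By (4.7), it annihilates $\mathcal W$, so it is zero. It follows that

$$
\|\Delta[b]\|_Q\le\sup_n\|\Delta[b]-\Delta[b_n]\|_Q .
$$

Each $b_n$ differs from $b$ on a set of measure less than $\varepsilon$. By the continuity of $\Delta$, the right-hand side tends to zero with $\varepsilon$. ∎

The coils need not excite every eigenmode, but the magnetization does. This is the point of the next lemma.

**Lemma 4.6.** *For all $h,h'\in L^\infty(D_1)$, $\kappa>0$, and $\beta\in L^0(D_1)$,*

$$
(\Pi^2_\kappa U^\sharp h,U^\sharp h')=(\Pi^1_\kappa h,h'),\tag{4.8}
$$

$$
M_2(\cdot,U\beta)=U^\sharp M_1(\cdot,\beta).\tag{4.9}
$$

*Proof.* Let $\beta\in L^0(Q_{D_1})$ and $N=M_1(\cdot,\beta)$. Apply Lemma 4.5 to $b=\beta-\mathcal R_1N$. By Lemma 2.2(c),

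$$
U^\sharp N=M_2\big(\cdot,\ U\beta+\mathcal R_2U^\sharp N-U\mathcal R_1N\big)\quad\text{in }Q_{D_2}.\tag{4.10}
$$

Take $\beta=\xi\,1_A(x)1_{(0,s)}(t)$, with $s=T/2$, $\xi\in\mathbb R^3$, and $A\subset D_1$ measurable. Put $h=1_AM_1(\cdot,\xi)$. For $t>s$, both $N$ and $\beta$ vanish. By (2.2), $M_2(x,\eta)=0$ only for $\eta=0$. Hence (4.10) gives

$$
(E_2(t-s)-E_2(t))U^\sharp h=U(E_1(t-s)-E_1(t))h\quad\text{in }D_2\times(s,T).
$$

Pair this with $U^\sharp h'$ and use (4.6) and Lemma 2.3(a). Since $1-e^{-s/\kappa}\ne0$, we obtain (4.8) for these fields $h$.

These fields span a weak-* dense subspace of $L^\infty(D_1)$. Indeed, let $c\in L^1(D_1)$ annihilate them. Then $c(x)\cdot M_1(x,\xi)=0$ for a.a. $x$ and all $\xi$, and the choice $\xi=c(x)$ gives $c=0$. By (4.6), both sides of (4.8) are weak-* continuous in $h$. This proves (4.8).

By (4.8), (4.6), and (2.5), we have $\mathcal R_2U^\sharp N=U\mathcal R_1N$ in $Q_{D_2}$ for every bounded stationary field $N$ on $D_1$. For stationary $\beta$, identity (4.10) therefore reduces to (4.9). ∎

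### 4.4. Rigidity

**Lemma 4.7.** *We have $U=U^\sharp$ on $L^\infty(D_1)$, and $r$ is bounded. The map $U:L^2(D_1)\to L^2(D_2)$ is unitary and takes $\nabla H^1(D_1)$ onto $\nabla H^1(D_2)$.*

*Proof.* We have $U=\rho\,U^\sharp$ with $\rho=r\,(m_1\circ\psi)/m_2\in L^1(D_2)$. Summing (4.8) over $\kappa$ and using (2.5) and (4.6), we get

$$
\|P_2U^\sharp h\|^2=\|P_1h\|^2\le\|h\|^2=\int_{D_2}\rho\,|U^\sharp h|^2dx .\tag{4.11}
$$

Choose $h$ such that $U^\sharp h=j$ is a divergence-free field in $C_0^\infty(D_2)$. Then $P_2j=j$, so $\int(\rho-1)|j|^2\ge0$. Lemma 2.3(b) gives $\rho\ge1$, and hence $\|U^\sharp h\|\le\|h\|$ for all bounded $h$. Exchanging the devices gives the opposite inequality. Thus $\rho=1$, the function $r=m_2/(m_1\circ\psi)$ is bounded, and $U$ is unitary.

By (4.11), $U$ maps the space $\{h\in L^2(D_1):\|P_1h\|=\|h\|\}$ onto the corresponding space for $D_2$. This space consists of the fields whose zero extension is orthogonal to $\nabla H^1(\Omega_1)$. Since $D_1$ is a Lipschitz domain, its orthogonal complement in $L^2(D_1)$ is $\nabla H^1(D_1)$. The same holds for $D_2$. ∎

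**Lemma 4.8.** *The maps $\psi$ and $S$ of (4.4) have the form stated in Theorem 4.1, and $\psi(D_2)=D_1$.*

*Proof.* Put $\gamma=r\det O\in L^\infty(D_2)$. By (4.4),

$$
Ub\times Uc=\gamma\,U(b\times c).\tag{4.12}
$$

We first show that $\gamma$ is constant. Let $p\in C_0^\infty(D_2)$ and $f\in C_0^\infty(D_1)$ be scalar. The cross product of two bounded gradients is divergence free. By Lemma 4.7 and (4.12),

$$
\big(U^{-1}(\gamma\nabla p),\,\nabla f\times\nabla x_k\big)=\big(\nabla p,\,U\nabla f\times U\nabla x_k\big)=0,\qquad k=1,2,3 .
$$

Hence $U^{-1}(\gamma\nabla p)$ is curl free in $D_1$.

On a bounded Lipschitz domain, the gradients have finite codimension among the curl-free $L^2$ fields. So there is a continuous linear map $\ell$ from $H_0^1(D_2)$ to a finite-dimensional space such that $\gamma\nabla p$ is a gradient whenever $\ell(p)=0$.

Fix $x_0\in D_2$. The test functions that vanish near $x_0$ are dense in $H_0^1(D_2)$, so $\ell$ maps them onto its whole range. Thus there is a test function $p$ with $\ell(p)=0$ and $p=x_k$ near $x_0$. It follows that $\operatorname{curl}(\gamma\nabla x_k)=0$ near $x_0$ for $k=1,2,3$. Since $D_2$ is connected, $\gamma$ is a nonzero constant, and $r=|\gamma|$.

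The columns of $S$ are gradients, $\nabla w_k=U\nabla x_k$. By (4.12), $\gamma\nabla w_3=\nabla w_1\times\nabla w_2$, and likewise for cyclic permutations. So each $w_k$ is harmonic. As $|\nabla w_k|=r$ is constant, we have $2|\nabla^2w_k|^2=\Delta|\nabla w_k|^2=0$. Hence $S$ and $O$ are constant.

Put $\tilde\psi(x)=\psi(Ox)$. By Lemma 4.7, $(\nabla f)\circ\tilde\psi$ is curl free for every polynomial $f$. For $j\ne k$, the choices $f=x_k^2$ and $f=x_jx_k$ give, in the sense of distributions,

$$
\partial_j\tilde\psi_k=0,\qquad\partial_j\tilde\psi_j=\partial_k\tilde\psi_k .
$$

Thus $\nabla\tilde\psi=\tau I$ with a scalar distribution $\tau$. Moreover, $\partial_j\tau=\partial_k\partial_j\tilde\psi_k=0$. Hence $\psi(x)=\tau O^\top x+a$ a.e., with constants $\tau$ and $a$. We have $\tau\ne0$ because preimages of null sets are null.

Put $\lambda=|\tau|$ and $\Theta=(\operatorname{sign}\tau)O^\top$. Since $U$ is unitary, $r=\lambda^{3/2}$. By Lemma 4.4, $\psi(D_2)$ and $D_1$ differ by a null set. Both are Lipschitz domains, so they are equal. ∎

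*Proof of Theorem 4.1.* The relation between the laws is (4.9) for constant $\beta$. The relation between the coil fields follows from Lemma 4.2 and (2.5).

It remains to compare the conductivities. For $v\in L^2(D_1)$, put

$$
\tilde v=\lambda^{1/2}\Theta^\top(v\circ\psi),\qquad\tilde\sigma=\lambda^2\Theta^\top(\sigma_1\circ\psi)\Theta .
$$

If $v\in C_0^\infty(D_1)$, then $U\operatorname{curl}v=\pm\operatorname{curl}\tilde v$. Take $h=h'=\operatorname{curl}v$ in (4.8), multiply by $\kappa$, and sum. This gives $q_2(\tilde v)=q_1(v)$. By continuity, this equality holds for all $v\in L^2(D_1)$.

A divergence-free field $j\in C_0^\infty(D_i)$ is orthogonal to $\mathcal G_i$. Therefore

$$
\int_{D_i}\sigma_i^{-1}j\cdot j\,dx=\sup_{v\in L^2(D_i)}\big\{2(j,v)-q_i(v)\big\}.
$$

After a change of variables, we find $\int\sigma_2^{-1}j\cdot j=\int\tilde\sigma^{-1}j\cdot j$ for all divergence-free $j\in C_0^\infty(D_2)$. Lemma 2.3(b), applied with both signs, yields $\sigma_2=\tilde\sigma$.

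For the converse, let $D_i=\Omega_i$ and assume (4.1). Then $B\mapsto S(B\circ\psi)$ is unitary from $X_1$ onto $X_2$. It carries $K_1$, $P_1\mathcal F_1$, and $g_l^1$ into $K_2$, $P_2\mathcal F_2$, and $g_l^2$. So it maps solutions of (2.4) to solutions and preserves the outputs. ∎

**Remark 4.9.** (a) The nonlinearity is essential. Let $M=0$ and $D=\Omega$, with constant $\sigma$ and one complete coil. Then $\Lambda$ depends only on the numbers $\kappa$ and $\|\Pi_\kappa g\|$. Changing the signs of the modes $\Pi_\kappa g$ independently produces uncountably many complete coils with the same terminal map.

(b) Both devices must be complete. Let $D_1=\Omega_1$ be a cube with constant $\sigma$, a law $\nu(|\xi|)\xi$ that satisfies Assumption 2.1, and a complete coil (see Case (i) below). Double the cube by the reflection $J$ in one of its faces, with the origin on that face. Extend $e$ and $y$ by $v(x)=-Jv(Jx)$, and divide both by $\sqrt2$. The result solves (1.1) in the doubled cube with the law $\nu(\sqrt2|\xi|)\xi$, and it has the same output. The two bodies are not similar.

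## 5. Complete coils

We begin with an approximation property of static fields. Notice that the coil $e=\operatorname{curl}h$ with $h\in H_0^1(\omega)$, $\omega\subset\Omega$ open, has the field $g=Ph$.

**Lemma 5.1.** *For every nonempty open set $\omega\subset\Omega$, the fields $Ph$ with $h\in C_0^\infty(\omega)$ are dense in $L^0(\Omega)$.*

*Proof.* Fix $x_0\in\omega$. Let $G$ be a finite union of disjoint closed balls $G_j\subset\Omega\setminus\{x_0\}$. By Vitali's covering theorem, every measurable field can be approximated in measure by fields that are constant on each ball of such a set $G$, with $|\Omega\setminus G|$ arbitrarily small. It therefore suffices to show the following: if $c\in L^2(G)$ is orthogonal to all $Ph$, then $\int_{G_j}c=0$ for every $j$.

For such a field $c$, we have $Pc=0$ in $\omega$. Write $Pc=c-\nabla p$. The function $p$ is harmonic in the connected set $\Omega\setminus G$, and it is constant near $x_0$. Hence $p$ is constant and $Pc=0$ in $\Omega\setminus G$.

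Let $\chi\in C_0^\infty(\Omega)$ equal $1$ near $G_j$ and $0$ near the other balls. Then

$$
\int_{G_j}\nabla p=-\int_\Omega p\nabla\chi=0,\qquad\int_{G_j}(Pc)_k=(Pc,\nabla(\chi x_k))=0 .
$$

Adding these identities gives the claim. ∎

We call a property *generic* if it holds on a countable intersection of dense open sets. Theorems 3.3 and 4.1 apply to the coils described in the following three cases.

**Proposition 5.2.**

(i) *Let $D=\Omega$ and let $\sigma$ be a positive constant, as in [19]. Then a generic single coil $e\in\mathcal H$ is complete.*

(ii) *Let $\omega\subset\Omega$ be nonempty and open. If the positive eigenvalues of $K$ are simple, then the single coil $\operatorname{curl}h$ is complete for generic $h\in H_0^1(\omega)$. For every $\Omega$ and $D$, these eigenvalues are simple for generic $\sigma$ in the open set of uniformly positive definite symmetric matrix fields in $L^\infty(D)$.*

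(iii) *For every $\sigma$, the coils $\operatorname{curl}h_l$ are complete if the fields $h_l\in H_0^1(\omega)$ span a dense subspace of $L^2(\omega)$.*

*Proof.* **Case (i):** Here $K=\sigma\mathcal A^*\mathcal A$ is injective. The space $\mathcal H$ has an orthonormal basis of Maxwell eigenfunctions, which $\mathcal A^*$ maps to an orthogonal basis of $X$ consisting of eigenvectors of $K$.

Let $X'\subset X$ be the orthogonal complement of finitely many eigenspaces, and let $Y$ be its closure in $L^0(\Omega)$. By Lemma 5.1, $X$ is dense in $L^0(\Omega)$. Hence $L^0(\Omega)/Y$ is finite dimensional. The space $L^0(\Omega)$ has no nonzero continuous linear functional [11], so $Y=L^0(\Omega)$.

Fix a metric for $L^0(\Omega)$, a field $\beta\in L^0(\Omega)$, and $n\in\mathbb N$. Let $\mathcal O_{\beta,n}$ be the set of all $e\in\mathcal H$ for which some finite linear combination of the modes $\Pi_\kappa\mathcal A^*e$ has distance less than $1/n$ from $\beta$. This set is open.

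To see that it is dense, let $e'$ be a finite sum of eigenfunctions. Since $Y=L^0(\Omega)$, there is a finite sum $e''$ of eigenfunctions, with eigenvalues different from those in $e'$, such that $\mathcal A^*e''$ has distance less than $1/n$ from $\beta$. Then $e'+\varepsilon e''\in\mathcal O_{\beta,n}$ for all $\varepsilon\ne0$. Now intersect the sets $\mathcal O_{\beta,n}$ over all $n$ and a countable dense set of fields $\beta$.

**Case (ii):** For each $\kappa>0$, the map $h\mapsto\Pi_\kappa h$ on $H_0^1(\omega)$ is either zero or vanishes only on a closed hyperplane. Let $h$ avoid these countably many hyperplanes. Then $Z$ contains $\Pi_\kappa h'$ for all $\kappa>0$ and all $h'\in H_0^1(\omega)$. Thus it contains $(P-\Pi_0)h'$, which equals $Ph'$ in $D$. Lemma 5.1 gives completeness.

For the simplicity of the eigenvalues we follow the scheme of Albert [1]; for cavities, compare [16]. The operator $K$ depends analytically on $\sigma$. Its derivative in the direction $\dot\sigma$ is

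$$
(\dot KB,B')=\int_D\dot\sigma\,v\cdot v'\,dx,
$$

where $v=\mathcal AB+w$ and $v'=\mathcal AB'+w'$ are the minimizing fields in the definition of $q$.

Let $B$ and $B'$ be orthonormal eigenvectors for the same eigenvalue $\kappa>0$. Then $v\ne0$. If $A=v\otimes v'+v'\otimes v$ is not a.e. zero, take $\dot\sigma=A/(1+|A|)$, which gives $(\dot KB,B')>0$. Otherwise $|v||v'|=0$ a.e., and we take $\dot\sigma=1_{\{v\ne0\}}I$. This gives $(\dot KB,B)>0=(\dot KB',B')$.

In both cases, the compression of $\dot K$ to the eigenspace is not a multiple of the identity. So the eigenvalue splits under arbitrarily small perturbations [12, Chapter VII]. After finitely many such perturbations, the $n$ largest eigenvalues are simple. This property is open, and we intersect over $n$.

**Case (iii):** The space $Z$ contains $(P-\Pi_0)h$ for every $h\in L^2(\omega)$. The claim follows from (2.5) and Lemma 5.1. ∎

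In Case (ii), the set $\omega$ may be an arbitrarily small ball in the air outside the body. We have not decided whether a single coil of this kind can be complete for every body of constant scalar conductivity.
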